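\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Real and quaternionic random pure states: the exact variance of the entanglement entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the von Neumann entropy of a uniformly distributed pure state of a bipartite system with dimensions $N\le M$. For complex states (Dyson index $\beta=2$) its variance is given by the formula of Vivo, Pato and Oshanin. We prove the corresponding formula for the other two Dyson classes, real ($\beta=1$) and quaternionic ($\beta=4$) states, for all $1\le N\le M$. One expression covers both classes. It involves trigamma functions, six explicit series, and the derivatives of two of them. The series terminate for $\beta=4$. We solve the quaternionic case by commutator identities for Laguerre functions. The real case follows, for even and odd $N$ alike, because the real moments of the entropy are exactly determined by their large-$M$ expansions, which are dual to the quaternionic ones. We also deduce two-term asymptotics of the variance as $M\to\infty$, with $N$ fixed or with $N/M$ in a compact subset of $(0,1)$.
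\end{abstract}

\maketitle

\section{Introduction}

The entanglement between two parts of a quantum system in a pure state is encoded in the spectrum of the reduced density matrix. If the parts have dimensions $N\le M$, this spectrum consists of $N$ Schmidt eigenvalues $\lambda_i\ge0$ with unit sum. The most common measure of entanglement built from them is the von Neumann entropy
\begin{equation}
S=-\sum_{i=1}^N\lambda_i\ln\lambda_i .
\end{equation}

Random pure states provide the standard against which the entanglement of a given physical state is judged. They come in three classes, with real, complex or quaternionic amplitudes, labelled by $\beta=1,2,4$. Real states model chaotic systems with time-reversal symmetry, and both the mean and the variance of their entropy are used as diagnostics of chaos \cite{RJK}. For a physical realization of the quaternionic class, see \cite{YMG}.

The complex class is well understood. With $\psi$ and $\psi_1$ the digamma and trigamma functions, one has for $\beta=2$
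\begin{align}
\E\{S\}&=\psi(NM+1)-\psi(M+1)-\frac{N-1}{2M},\label{page}\\
\Var(S)&=-\psi_1(NM+1)+\frac{N+M}{NM+1}\,\psi_1(M)-\frac{(N+1)(N+1+2M)}{4M^2(NM+1)} .\label{vpo}
\end{align}
Equation \eqref{page} was conjectured by Page \cite{Page} and proved in \cite{FK}. Equation \eqref{vpo} was found by Vivo, Pato and Oshanin \cite{VPO} and proved by Wei \cite{Wei}; see also \cite{BD}. The third and fourth cumulants followed \cite{Wei3,HWC}, and Huang and Wei gave a recursion for the cumulants of every order \cite{HW}. An approach through Toda equations, and references for other ensembles of states, can be found in \cite{HWWF}.

Much less is known at finite $N,M$ for $\beta=1,4$. The spectral densities were obtained in \cite{Vivo,KP}. Kumar and Pandey \cite{KP} computed the mean entropy, with separate expressions for $\beta=4$ and for even and odd $N$ at $\beta=1$. The variance of the purity $\sum_i\lambda_i^2$, which is a polynomial statistic, is known for all $\beta$ \cite{FN}. For the variance of $S$ we know only of asymptotic results, such as the Coulomb gas analysis of large square systems \cite{NMV}. The derivations for $\beta=2$ rely on the determinantal structure of the eigenvalue correlations, which the other two classes lack.

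Here we determine $\Var(S)$ exactly for $\beta=1$ and $\beta=4$ and all $1\le N\le M$. The result is Eq.~\eqref{var}. Together with \eqref{vpo}, it gives the variance in all three Dyson classes. The same calculation gives a short form, Eq.~\eqref{mean}, of the mean computed in \cite{KP}.

The proof has two parts. For $\beta=4$ we start from de Bruijn's Pfaffian formula \cite{dB} and from the known fact that the symplectic Laguerre kernel is a rank-one perturbation of the unitary one \cite{Widom,AFNM}. Commutation relations reduce the variance to a few matrix elements, which can all be summed. The aim of avoiding nested sums, and the use of derivatives in the larger dimension, are shared with \cite{HW}.

For $\beta=1$ we use the duality $(N,M)\to(-2N,-2M)$ between polynomial moments of real and quaternionic Wishart matrices \cite{BP,For}. Related dualities for non-integer one-point moments appear in \cite{CMOS}. Since $S$ is not a polynomial, the duality gives at first only an identity of asymptotic series. We show that these series determine the real moments exactly.

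The plan is the following. Section \ref{model} fixes the notation. Section \ref{rel} relates the moments of the different ensembles. Section \ref{symp} contains the calculation for $\beta=4$. In Sec.~\ref{main} we state and prove the variance formula and examine special cases and limits. Section \ref{conc} concludes. Three Appendices contain the proofs of auxiliary statements.

\section{The model and definitions}
\label{model}

Let the $N\times M$ matrix of amplitudes be uniformly distributed on the unit sphere of real, complex or quaternionic matrices. The Schmidt eigenvalues then form the fixed-trace (FT) ensemble \cite{KP},
\begin{equation}
P^{(FT)}(\bm\lambda)\propto\delta\Big(\sum_i\lambda_i-1\Big)|\triangle(\bm\lambda)|^\beta\prod_i\lambda_i^{\alpha},
\qquad \alpha=\frac\beta2(M-N+1)-1,
\label{FT}
\end{equation}
where $\triangle$ is the Vandermonde determinant. For $\beta=4$ each Kramers pair is counted once. Counting it twice adds $\ln2$ to $S$ and leaves the variance unchanged. The density \eqref{FT} makes sense for all real $M>N-1$.

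The Wishart-Laguerre (WL) ensemble has density proportional to $|\triangle(\bm x)|^\beta\prod_ix_i^\alpha e^{-x_i}$ on $(0,\infty)^N$. Substituting $x_i=R\lambda_i$ shows that the trace $R$ is independent of $\bm\lambda$, that $\bm\lambda$ has the law \eqref{FT}, and that $R$ is gamma distributed with shape $\mu=\beta NM/2$.

To treat two classes at once we introduce signed dimensions,
\begin{equation}
\begin{array}{llll}
\beta=4:\quad&(n,m)=(2N,2M),\quad&\Psi_0=\psi(2M+1),\quad&\Psi_1=\psi_1(2M+1),\\[2pt]
\beta=1:&(n,m)=(-N,-M),\quad&\Psi_0=\psi(M)-\ln2,\quad&\Psi_1=-\psi_1(M),
\end{array}
\label{nm}
\end{equation}
and we write
\begin{equation}
p=nm=2\mu,\qquad \sigma=n+m,\qquad \kappa=2p+\sigma+1 .
\end{equation}
We need three sequences,
\begin{equation}
t_j=\prod_{i=0}^{j-1}\frac{n-2i}{m-1-2i},\qquad
s_j=\prod_{i=0}^{j-1}\frac{n-2i}{m-2i},\qquad
b_j=\prod_{i=0}^{j-1}\frac{n-i}{m-i},
\end{equation}
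where a product containing a vanishing numerator is set to zero. From them we form the series
\begin{align}
g&=\sum_{j\ge1}\frac{t_j}{2j},&
\omega&=m\sum_{j\ge1}\frac{t_j}{2j-1},&
\Theta&=\sum_{j\ge1}\frac{t_j}{j}\Big(1+\frac13+\dots+\frac1{2j-1}\Big),\nonumber\\
\Phi&=\sum_{j\ge1}\frac{t_j+s_j}{j^2},&
B&=\sum_{j\ge1}\frac{b_j}{j^2},&
\tilde B&=\sum_{j\ge1}\frac{b_j}{j(j+1)} .
\label{series}
\end{align}
A prime denotes $\partial/\partial m$ at fixed $n$, so that $t_j'=-t_j\sum_{i=0}^{j-1}(m-1-2i)^{-1}$.

For $\beta=4$ all these sums are finite. For $\beta=1$ and complex $M$ with ${\rm Re}\,M\ge N$, we have $|s_j|,|b_j|\le1$, $|t_j|=O(j^{-1/2})$ and $|t_j'|=O(j^{-1/2}\ln j)$, uniformly in $M$. Hence the series \eqref{series}, as well as $g'$ and $\omega'$, are analytic for $M>N$ and continuous at $M=N$.

The results will be expressed through the two combinations
\begin{align}
\mathcal E={}&\tfrac12n(n+1)+(\sigma+1)g-2\omega,\label{calE}\\
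\mathcal R={}&\kappa(2\Theta-\Phi)+(n+1)\big[4(m+1)B-6\tilde B\big]+2\big[(\sigma+1)(\sigma+2)+2p\big]g'\nonumber\\
&-8(\sigma+1)\omega'-4\omega(\omega+1)+4(3n+1)g-n(n-3).\label{calR}
\end{align}

\section{Relations between the moments of different ensembles}
\label{rel}

\subsection{FT vs WL ensemble}

We first recall the standard removal of the trace constraint \cite{Page,VPO,Wei}. For a constant $c_0$ let
\[
T=\sum_ix_i(\ln x_i-c_0)=R(\ln R-c_0-S),\qquad \zeta=\E_{WL}\{T\}/\mu .
\]
Since $R$ and $S$ are independent,
\[
\E_{WL}\{T^2\}=\mu(\mu+1)\big[\psi_1(\mu+2)+\Var(S)+(\psi(\mu+2)-c_0-\E\{S\})^2\big].
\]
Computing $\E_{WL}\{T\}$ in the same way, and using the recurrences of $\psi$ and $\psi_1$, we get for every $\beta$
\begin{equation}
\E\{S\}=\psi(\mu+1)-c_0-\zeta,\qquad
\mu(\mu+1)\big[\Var(S)+\psi_1(\mu+1)\big]=\Var(T)-\mu\zeta^2-2\mu\zeta .
\label{conv}
\end{equation}

\subsection{Real vs quaternionic states at large $M$}

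Put $y_i=N\lambda_i$ and consider the entropy deficit $\mathcal D=\ln N-S=N^{-1}\sum_iy_i\ln y_i$. We show that there are Laurent polynomials $d_{k,j}$, \emph{the same for $\beta=1$ and $\beta=4$}, such that
\begin{equation}
\E\{\mathcal D^k\}\sim\sum_{j\ge0}d_{k,j}(n)\,m^{-j}\qquad(M\to\infty,\ N\text{ and }k\text{ fixed}).
\label{dual}
\end{equation}

We begin with polynomial statistics, arguing by loop equations as in \cite{For}. Let $q_k=N^{-1}\sum_i(2x_i/\beta M)^k$, so that $q_0=1$, and let $\mathcal P$ be a polynomial in $q_1,q_2,\dots$. For $k\ge0$ the integral of $\sum_i\partial_{x_i}(x_i^{k+1}\mathcal P\,P^{(WL)})$ vanishes. This gives
\begin{equation}
\E_{WL}\{q_{k+1}\mathcal P\}=\E_{WL}\Big\{\Big[\frac NM\sum_{l=0}^kq_lq_{k-l}+\Big(1-\frac NM+k\,\frac{2-\beta}{\beta M}\Big)q_k\Big]\mathcal P+\frac1\mu\sum_{l\ge1}l\,q_{k+l}\frac{\partial\mathcal P}{\partial q_l}\Big\}.
\end{equation}
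The recursion lowers the degree in $\bm x$, so it determines all joint moments of the $q_k$. For both values of $\beta$ its three parameters are
\[
\frac NM=\frac nm,\qquad\frac{2-\beta}{\beta M}=-\frac1m,\qquad\frac1\mu=\frac2{nm}.
\]
Now $q_k=(R/\mu)^k\hat q_k$ with $\hat q_k=N^{-1}\sum_iy_i^k$. A joint moment of the $\hat q_k$ of total degree $K$ is thus the corresponding moment of the $q_k$ divided by $\prod_{i=0}^{K-1}(1+i/\mu)$. It is therefore the same rational function of $(n,m)$ in both classes, and its coefficients in powers of $1/m$ are Laurent polynomials in $n$.

Let $\mathcal D_J$ be obtained from $\mathcal D$ by replacing $y\ln y$ with its Taylor polynomial of degree $2J-1$ at $y=1$. It is a linear combination of the $\hat q_k$ with numerical coefficients. On the simplex,
\[
|\mathcal D^k-\mathcal D_J^k|\le C_{N,k,J}\,|\bm y-\bm1|^{2J}.
\]
The density of $\bm y$ is proportional to $|\triangle(\bm y-\bm 1)|^\beta e^{-\alpha V}$, where $V=\sum_i(y_i-1-\ln y_i)$. At fixed $N$ the ratio $V/|\bm y-\bm1|^2$ is bounded below by a positive constant on the simplex, and it is bounded above near $\bm1$. Rescaling $\bm y-\bm 1$ by $\sqrt\alpha$ and using the homogeneity of $\triangle$, we find $\E\{|\bm y-\bm1|^{2J}\}=O(M^{-J})$. Hence $\E\{\mathcal D^k\}=\E\{\mathcal D_J^k\}+O(M^{-J})$ for every $J$, which proves \eqref{dual}.

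\subsection{From asymptotic series to exact identities}
\label{uniq}

An asymptotic series does not in general determine a function, but it does so within the following class. Let $\mathcal C$ consist of the functions given, for large real $M$, by an absolutely convergent integral
\begin{equation}
\int_0^\infty e^{-Mz^2}\phi(z)\,dz,\qquad \phi\text{ real analytic at every point of }[0,\infty).
\label{class}
\end{equation}
This linear space is closed under $d/dM$ and contains $1/M$. It is also closed under products. Indeed, polar coordinates put the product of two such integrals in the form \eqref{class}, with
\[
\phi(z)=z\int_0^{\pi/2}\phi_1(z\cos\vartheta)\,\phi_2(z\sin\vartheta)\,d\vartheta .
\]
If $\phi\not\equiv0$, then by analyticity it has a first nonzero Taylor coefficient at the origin, say of order $k$. By Watson's lemma, \eqref{class} is then asymptotic to a nonzero multiple of $M^{-(k+1)/2}$.

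The quotients of elements of $\mathcal C$ therefore form a field $\mathcal K$, which is closed under $d/dM$ and contains the rational functions. Each nonzero element of $\mathcal K$ is asymptotic to a nonzero multiple of a power of $M$. Consequently, \emph{two elements of $\mathcal K$ with the same asymptotic series coincide for all large $M$.}

In Appendix \ref{appC} we verify that, for $\beta=1$ and fixed $N$, the field $\mathcal K$ contains every moment $\E\{\mathcal D^k\}$ and every series in \eqref{series}. It also contains $\psi(\gamma M+1)-\ln(\gamma M)$ and $\psi_1(\gamma M+1)$ for any $\gamma>0$.

\section{The statistic $T$ in the WL ensemble with $\beta=4$}
\label{symp}

In this section $n=2N$, $m=2M$, $a=m-n$ and $c_0=\psi(m+1)$.

\subsection{Laguerre functions}

Let $h_k=\Gamma(k+a+1)/k!$, and let $\varphi_k=h_k^{-1/2}x^{a/2}e^{-x/2}L_k^{(a)}(x)$ be the orthonormal Laguerre functions on $(0,\infty)$. All operators below act on polynomials in $x$ and $\ln x$ multiplied by $x^{a/2}e^{-x/2}$. All traces are of finite-rank operators. We set
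\begin{equation}
X=x,\qquad L=\ln x-c_0,\qquad f=XL,\qquad A=x\frac{d}{dx}+\frac12 .
\end{equation}
The operator $A$ is antisymmetric, and $[A,X]=X$, $[A,L]=1$. We write $\dot f=[A,f]=f+X$. With $r_k=\sqrt{k(k+a)}$, the Laguerre recurrences read
\begin{equation}
X\varphi_k=(2k+a+1)\varphi_k-r_{k+1}\varphi_{k+1}-r_k\varphi_{k-1},\qquad
2A\varphi_k=r_{k+1}\varphi_{k+1}-r_k\varphi_{k-1}.
\label{rec}
\end{equation}

Let $P$ be the orthogonal projector on $\varphi_0,\dots,\varphi_{n-1}$, and let $Q=1-P$. Since $n$ is even, the tridiagonal matrix $PAP$ is invertible on the range of $P$. Its inverse, extended by zero, is an antisymmetric operator $G$. We introduce the vectors
\begin{equation}
e=\varphi_n,\qquad d=r_n\varphi_{n-1},\qquad \eta=r_{n+1}\varphi_{n+1},\qquad
u=-\sum_{j=1}^{N}\Big(\prod_{i=0}^{j-1}\frac{r_{n-2i}}{r_{n-2i-1}}\Big)\varphi_{n-2j}.
\end{equation}
From \eqref{rec} we obtain
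\begin{gather}
Xe=(\sigma+1)e-d-\eta=(\sigma+1)e-2d-2Ae,\qquad Xd=(\sigma-1)d-2pe+2Ad,\label{Xe}\\
2Ae=\eta-d,\qquad 2Au=-d,\qquad Gd=-2u,\qquad \Pi:=GA=P+\kb ue,\label{Pi}\\
[X,P]=\kb de-\kb ed,\qquad 2[A,P]=\kb de+\kb ed .\label{comm}
\end{gather}

We shall use the symmetric forms
\[
Y(v,w)=\me v{LPL}w,\qquad C(v,w)=\me v{L(1-2P)L}w .
\]
With $H=\sum_{i=0}^{n-1}(m-i)^{-1}$, Appendix \ref{appA} gives
\begin{gather}
\me eLe=0,\quad \me eLd=\me dLd=-n,\quad \me\eta Le=-(n+1),\quad\me\eta Ld=-\tfrac12n(n+1),\nonumber\\
\me eLu=g,\qquad\me dLu=\omega,\nonumber\\
Y(e,e)=B,\qquad Y(e,d)=n-aH=(n+1)\tilde B,\qquad Y(d,d)=pB-aH,\nonumber\\
2Y(\eta,d)=p+\tfrac12n(n+1)-(\sigma+1)aH,\nonumber\\
C(e,d)=0,\qquad C(d,d)=p\Psi_1,\qquad C(\eta,d)=n(n+1).
\label{table}
\end{gather}
Four further elements are evaluated in Appendix \ref{appB}:
\begin{gather}
\me uLu=-\omega'-2g\omega,\qquad C(e,u)=\Theta+g^2+g',\qquad \me e{LG}u=-2\Theta,\nonumber\\
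Y(e,u)=B-\tfrac14\Phi-\tfrac12(3\Theta+3g^2+g').
\label{masters}
\end{gather}
Since $[A,L]=1$ and $e\perp u$, we have $2\me{Ae}Lu=\me eLd=-n$. Together with \eqref{Xe} and \eqref{table}, this gives $\me\eta Lu=\omega-n$ and
\begin{equation}
F:=\me efu=(\sigma+1)g-2\omega+n,\qquad \me efe=2n+1,\qquad \me efd=-p-\tfrac12n(n-1).
\label{F}
\end{equation}

Finally, $P$ is the correlation kernel of the $\beta=2$ WL ensemble with dimensions $n\le m$. In that ensemble $T$ has mean $\tr(Pf)$ and variance $\tr(PfQf)$. Equations \eqref{page}, \eqref{vpo} and \eqref{conv} therefore give
\begin{equation}
\tr(Pf)=\tfrac12n(n-1),\qquad \tr(PfQf)=p\sigma\Psi_1+\tfrac12n(n-1).
\label{LUE}
\end{equation}

\subsection{A trace formula for the variance}

For a function $w(x)$ let $A_w=\frac12(Aw+wA)$. Its matrix elements are
\[
\me{\varphi_j}{A_w}{\varphi_k}=\frac12\int_0^\infty xw\,(\varphi_j\partial_x\varphi_k-\varphi_k\partial_x\varphi_j)\,dx .
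\]
The $n\times n$ determinant with columns $\varphi_j(x_i)$ and $\partial_x\varphi_j(x_i)$, $i=1,\dots,N$, is proportional to $\triangle(\bm x)^4\prod_ix_i^ae^{-x_i}$. Since $\alpha=a+1$, de Bruijn's formula \cite{dB} reads
\begin{equation}
\E_{WL}\Big\{\prod_iw(x_i)\Big\}=\frac{{\rm Pf}(PA_wP)}{{\rm Pf}(PAP)} .
\end{equation}
We take $w=e^{\epsilon f}$ with $\epsilon\le0$ and expand the logarithm to second order in $\epsilon$:
\begin{equation}
\E_{WL}\{T\}=\tfrac12\tr(GA_f),\qquad \Var(T)=\tfrac12\tr(GA_{f^2})-\tfrac12\tr(GA_fGA_f).
\end{equation}

The product of a symmetric and an antisymmetric operator has zero trace. As $A_f=Af-\dot f/2$, it follows that
\begin{equation}
\E_{WL}\{T\}=\tfrac12\tr(\Pi f)=\tfrac12\big[\tr(Pf)+F\big]=\tfrac12\mathcal E .
\label{ET}
\end{equation}
For the same reason $\tr(GA_{f^2})=\tr(\Pi f^2)$ and $\tr(G\dot fGA_f)=0$. Hence
\begin{equation}
4\Var(T)=2\tr(\Pi f^2)-2\tr(\Pi f\Pi f)+\tr(G\dot f\Pi f).
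\label{tr1}
\end{equation}
By \eqref{Pi}, the first two terms add up to $2\tr(PfQf)+2\me e{f(1-2P)f}u-2F^2$, and the last one equals $\tr(G\dot fPf)+\me e{fG\dot f}u$.

At this point the special form of $f$ matters. Since $\dot f=f+X$, and $fPf$ and $Xf$ are symmetric,
\[
\tr(G\dot fPf)=\tr(GXPf)=-\tr(GXQf)=\me e{fG}d=-2F .
\]
Moreover $G\dot fu=G(Af-fA)u=Pfu+Fu+\frac12Gfd$. Thus \eqref{tr1} becomes
\begin{equation}
4\Var(T)=2\tr(PfQf)+\me e{f(2-3P)f}u+\tfrac12\me e{fGf}d-F^2-2F .
\label{tr2}
\end{equation}

\subsection{Evaluation of the two matrix elements}

Put $\mathcal O=L(2-3P)L$, whose bilinear form is $2C+Y$. Moving one factor $X$ through $P$ by \eqref{comm}, we get
\begin{equation}
\me e{f(2-3P)f}u=\me{X^2e}{\mathcal O}u+3g\me efd-3\omega\me efe .
\label{step1}
\end{equation}
Applying \eqref{Xe} twice, with $XA=AX-X$, gives
\begin{equation}
X^2e=(4\kappa+a^2-1)\,e-4(\sigma+1)\,d+A\xi,\qquad \xi=2\eta-2d-4(\sigma+2)e .
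\label{X2}
\end{equation}
Next, $[A,\mathcal O]=4L-3(PL+LP)-3L[A,P]L$. For any vector $v$ we therefore have
\begin{equation}
\me{Av}{\mathcal O}u=\tfrac12\me v{\mathcal O}d-\me vLu+3\me{Pv}Lu+\tfrac32\big(\omega\me vLe+g\me vLd\big).
\label{parts}
\end{equation}
The choice $v=u$ yields $\me d{\mathcal O}u=-2\me uLu-3g\omega=2\omega'+g\omega$. For $v=\xi$ we have $P\xi=-2d$, and \eqref{table} gives
\begin{gather*}
\me\xi Lu=-2n-4(\sigma+2)g,\qquad\me\xi Le=-2,\qquad\me\xi Ld=4p+3n^2+9n,\\
\me\xi{\mathcal O}d=-4p\Psi_1-2pB+3(\sigma+3)aH-3p+\tfrac12n(n-7).
\end{gather*}
Substituting these values in \eqref{step1}--\eqref{parts}, we obtain
\begin{align}
\me e{f(2-3P)f}u={}&(4\kappa+a^2-1)\me e{\mathcal O}u-4(\sigma+1)(2\omega'+g\omega)-2p\Psi_1-pB+\tfrac32(\sigma+3)aH\nonumber\\
&-6(n+2)\omega+(3n\sigma+15n+4\sigma+8)g-\tfrac32p+\tfrac14n(n+1).
\label{first}
\end{align}

For the second element we use the antisymmetric form $W(v,w)=\me v{LGL}w$. From $GLA=\Pi L-G$ we get
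\[
W(v,Aw)=Y(v,w)+\me vLu\me eLw-\me v{LG}w .
\]
Three cases are needed:
\begin{gather}
W(v,Ae)=Y(v,e),\qquad W(Xe,Ad)=Y(Xe,d)+(2-n)F,\nonumber\\
\tfrac12W(e,d)=\me e{LG}u-Y(e,u)-g^2 .
\label{W}
\end{gather}
The last one comes from $v=e$, $w=u$. We now expand $\me e{fGf}d=W(Xe,Xd)$ by \eqref{Xe}, first in the second argument and then in the first. Since $\sigma^2-4p=a^2$,
\begin{align}
\tfrac12\me e{fGf}d&=\tfrac12(a^2-1)W(e,d)+(\sigma-1)Y(e,d)-2pB+Y(Xe,d)+(2-n)F\nonumber\\
&=\tfrac12(a^2-1)W(e,d)-3pB-\tfrac32(\sigma-1)aH+(2-n)F+\tfrac32p+\tfrac14n(7n-1).
\label{second}
\end{align}

By \eqref{masters} and \eqref{W},
\[
4\me e{\mathcal O}u=4B-\Phi+2\Theta+2g^2+6g',\qquad \me e{\mathcal O}u+\tfrac12W(e,d)=g^2+2g' .
\]
Inserting \eqref{LUE}, \eqref{first} and \eqref{second} into \eqref{tr2}, we find
\begin{align*}
4\Var(T)={}&2p(\sigma-1)\Psi_1+\kappa(4B-\Phi+2\Theta+2g^2+6g')+(a^2-1)(g^2+2g')-4pB+6aH\\
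&-4(\sigma+1)(2\omega'+g\omega)-6(n+2)\omega+(3n\sigma+15n+4\sigma+8)g-F^2-nF+3n^2-n .
\end{align*}
It remains to substitute $F$ from \eqref{F} and $aH=n-(n+1)\tilde B$. The terms in $g\omega$ cancel. So do those in $g^2$, because $2\kappa+a^2-1=(\sigma+1)^2$. Using also $\kappa-p=(n+1)(m+1)$, we arrive at
\begin{equation}
4\Var(T)=2p(\sigma-1)\Psi_1+\mathcal R+4\mathcal E .
\label{VT}
\end{equation}

\section{The variance of the entropy for $\beta=1$ and $\beta=4$}
\label{main}

\subsection{Exact result}

\noindent\textbf{Theorem.} \emph{Let $\beta\in\{1,4\}$ and let $1\le N\le M$ be integers. In the notation \eqref{nm}--\eqref{calR}, the von Neumann entropy in the ensemble \eqref{FT} satisfies}
\begin{align}
\E\{S\}&=\psi(\mu+1)-\Psi_0-\frac{\mathcal E}{p},\label{mean}\\
\Var(S)&=-\psi_1(\mu+1)+\frac{2(\sigma-1)}{p+2}\,\Psi_1+\frac{\mathcal R-2\mathcal E^2/p}{p(p+2)} .\label{var}
\end{align}

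\noindent\emph{Proof.} For $\beta=4$, insert \eqref{ET} and \eqref{VT} into \eqref{conv}, with $\mu=p/2$ and $\zeta=\mathcal E/p$.

To pass to $\beta=1$, note that $\Var(S)=\Var(\mathcal D)$ and that \eqref{mean} is equivalent to
\begin{equation}
\E\{\mathcal D\}=\big[\Psi_0-\ln(\beta M/2)\big]-\big[\psi(\mu+1)-\ln\mu\big]+\mathcal E/p .
\label{meanD}
\end{equation}
Call a quantity \emph{self-dual} if, at fixed $N$ and as $M\to\infty$, it has an asymptotic series in powers of $1/m$ whose coefficients are Laurent polynomials in $n$, the same for $\beta=1$ and $\beta=4$. Finitely many positive powers of $m$ are allowed. Sums and products of self-dual quantities are self-dual. By \eqref{dual}, the left-hand sides of \eqref{var} and \eqref{meanD} are self-dual.

The right-hand sides are self-dual too. For the functions of $\mu=nm/2$ this follows from Stirling's series. The same series gives, in both classes,
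\[
\Psi_0-\ln\frac{\beta M}{2}\sim\frac1{2m}-\sum_{k\ge1}\frac{{\sf B}_{2k}}{2k\,m^{2k}},\qquad
\Psi_1\sim\frac1m-\frac1{2m^2}+\sum_{k\ge1}\frac{{\sf B}_{2k}}{m^{2k+1}},
\]
where ${\sf B}_{2k}$ are the Bernoulli numbers. The series \eqref{series}, and those for $g'$ and $\omega'$, may be expanded term by term. For $\beta=4$ they are finite. For $\beta=1$ each of $t_j,s_j,b_j$ is a ratio $(x)_j/(y)_j$ of rising factorials, with $x$ fixed and $y$ growing linearly in $M$. By Gauss's summation,
\begin{equation}
\sum_{j\ge J}\frac{(x)_j}{(y)_j}=\frac{(x)_J}{(y)_J}\,\frac{y+J-1}{y-x-1},
\label{tail}
\end{equation}
which is $O(M^{-J})$ for fixed $J$. The weights in \eqref{series} are bounded and $|t_j'|\le jt_j/M$, so \eqref{tail} controls all the tails.

The difference of the two sides of \eqref{var}, or of \eqref{meanD}, is thus self-dual. Its coefficients vanish at $n=2,4,6,\dots$ by the case $\beta=4$. Being Laurent polynomials, they vanish identically, and in particular at $n=-N$. For $\beta=1$ the two sides therefore have the same asymptotic series as $M\to\infty$ through real values. Both belong to $\mathcal K$, so by Sec.~\ref{uniq} they agree for large $M$. Both are real analytic for $M>N$ and continuous at $M=N$. Hence they agree for all $M\ge N$. \hfill$\square$

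\subsection{Special cases}

For $\beta=4$ the quantities $\mathcal E$ and $\mathcal R$ are rational. The variance is then a rational number minus $(N-1)(M-1)\pi^2/[3(2NM+1)]$. For $\beta=1$ other constants appear. For example, \eqref{var} gives
\begin{align}
\beta=4,\ N=M=2:&\qquad \Var(S)=\frac{611629}{1587600}-\frac{\pi^2}{27}\approx0.01971,\\
\beta=1,\ N=3,\ M=4:&\qquad \Var(S)=\frac{143}{450}-\frac{\pi^2}{42}-\frac{17}{84}\ln2+\frac5{28}\ln^22\approx0.02830 .
\end{align}
In these two cases \eqref{mean} gives $0.37063$ and $0.71324$, the values tabulated in \cite{KP}.

For $\beta=1$, $N=2$ and any $M$, Eq.~\eqref{var} reduces to
\begin{equation}
\Var(S)=\frac{4I}{M+1}+2\frac{dI}{dM}-I^2,\qquad I=\int_0^\infty\frac{z\,dz}{\cosh^{M+1}z}.
\end{equation}
This can be checked independently by putting $\lambda_{1,2}=(1\pm\tanh z)/2$ in \eqref{FT} and integrating by parts.

\subsection{Asymptotic behavior}

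At fixed $N$, the termwise expansion justified in the proof gives, for $\beta=1$ and $\beta=4$,
\begin{equation}
\Var(S)=\frac{(n-2)(n+1)}{p^2}\Big[1-\frac{3n^2-4n+20}{6p}\Big]+O(M^{-4}).
\end{equation}

Now let $M\to\infty$ with $c=N/M$ in a compact subset of $(0,1)$. The terms with $j>M^{1/4}$ contribute less than any power of $1/M$. This follows from \eqref{tail} for $\beta=1$, and from a geometric bound for $\beta=4$. For $j\le M^{1/4}$, up to relative errors $O(j^4/M^2)$,
\[
\frac{t_j}{c^j}=1+\frac{j^2-j(j-1)/c}{m},\qquad
\frac{s_j}{c^j}=1-\frac{j(j-1)(1-c)}{cm},\qquad
\frac{b_j}{c^j}=1-\frac{j(j-1)(1-c)}{2cm}.
\]
Write $\ell=-\ln(1-c)$ and $\chi={\rm artanh}\sqrt c$, and let ${\rm Li}_2$ be the dilogarithm. Summing over $j$, we have up to $O(M^{-2})$
\begin{gather*}
g=\frac\ell2,\qquad g'=-\frac{c}{2m(1-c)},\qquad
\frac\omega m=\sqrt c\,\chi+\frac1{4m}\Big(\frac{1+c}{\sqrt c}\chi-1\Big),\qquad
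\Theta=\chi^2+\frac1{2m}\Big(\frac\chi{\sqrt c}-\frac1{1-c}\Big),\\
\Phi=2{\rm Li}_2(c)+\frac1m\Big(\frac{2-c}c\ell-2\Big),\qquad
B={\rm Li}_2(c)+\frac1{2m}\Big(\frac{1-c}c\ell-1\Big).
\end{gather*}
Up to $O(M^{-1})$ we have $2\omega'=\sqrt c\,\chi-c/(1-c)$ and $\tilde B=1-(1-c)\ell/c$. Equation \eqref{var} then yields
\begin{equation}
\Var(S)=\frac{2-c}{2\beta M^2}+\frac{2(1+c){\rm Li}_2(c)+(4-c-c^2)\ell-4\sqrt c\,\chi-c(3+c)}{c^2m^3}+O(M^{-4}),
\end{equation}
where $m=-M$ for $\beta=1$ and $m=2M$ for $\beta=4$. The leading term is that of the complex case \cite{VPO} multiplied by $2/\beta$. The term of order $M^{-3}$ is absent for $\beta=2$, and it has opposite signs in the other two classes.

\section{Conclusions}
\label{conc}

We have obtained the exact variance of the von Neumann entropy of real and quaternionic random pure states for all $N\le M$. This extends the formula of \cite{VPO} from one Dyson class to all three. The transfer from $\beta=4$ to $\beta=1$ in Sec.~\ref{rel} was proved for moments of every order, so the quaternionic moments determine all the real ones. We have not evaluated the cumulants beyond the second, and the calculation of Sec.~\ref{symp} does not apply to general $\beta$.

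\appendix

\section{The matrix elements \eqref{table}}
\label{appA}

We begin with a summation rule. For an integer $x\ge1$ and a real $y>x-1$, let $\pi_j=\prod_{i=0}^{j-1}(x-i)/(y-i)$ for $j\le x$, and $\pi_j=0$ otherwise. Put $\Sigma_w(x,y)=\sum_{j\ge1}w_j\pi_j$, with $\Sigma_w(0,y)=0$. The sequences $b_j,t_j,s_j$ correspond to $(x,y)=(n,m)$, $(\frac n2,\frac{m-1}2)$, $(\frac n2,\frac m2)$.

Lowering both $x$ and $y$ by one turns $\pi_j$ into $(y/x)\pi_{j+1}=\pi_j-(j/x)(\pi_j-\pi_{j+1})$. Summation by parts, with $w_0=0$, gives
\begin{equation}
\Sigma_w(x,y)-\Sigma_w(x-1,y-1)=\frac1x\sum_{j\ge1}\big[jw_j-(j-1)w_{j-1}\big]\pi_j .
\label{rule}
\end{equation}
For $w_j=1/j$ and $w_j=1/j^2$ this yields
\begin{equation}
\Sigma_{1/j}(x,y)=\sum_{i=0}^{x-1}\frac1{y-i},\qquad
\Sigma_{1/j^2}(x,y)-\Sigma_{1/j^2}(x-1,y-1)=\frac{\Sigma_{1/j}(x,y)}x-\frac{\Sigma_{1/j}(x-1,y-1)}y .
\label{rule2}
\end{equation}
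In particular $\sum_{k\ge1}b_k/k=H$. Shifting the index, we also obtain
\begin{equation}
\sum_{k\ge2}\frac{b_k}{k-1}=\frac nm\Big(H-\frac1m\Big),\qquad
\sum_{k\ge0}\frac{b_k}{k+1}=\frac{(m+1)H+1}{n+1},\qquad
m^2\sum_{k\ge2}\frac{b_k}{(k-1)^2}=pB-aH-\frac nm .
\label{shift}
\end{equation}
The second of these implies $(n+1)\tilde B=n-aH$.

Next we need the matrices of $L$ and $L^2$ in the basis $\varphi_k$. Let $U_{ik}=-\sqrt{h_i/h_k}/(k-i)$ for $i<k$, and $U_{ik}=0$ otherwise. The connection formula $L_k^{(a)}=\sum_{i\le k}\frac{(-\epsilon)_{k-i}}{(k-i)!}L_i^{(a+\epsilon)}$ and orthogonality show that multiplication by $x^\epsilon$ has the matrix
\[
e^{\epsilon U^T}\,{\rm diag}\Big(\frac{\Gamma(k+a+1+\epsilon)}{\Gamma(k+a+1)}\Big)\,e^{\epsilon U}.
\]
This is Schr\"odinger's integral, used also in \cite{Wei,HW}. Every entry is a finite sum. Differentiating at $\epsilon=0$ gives
\begin{equation}
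L=U^T+D+U,\qquad L^2=(U^T)^2+U^2+2U^TU+2U^TD+2DU+D^2+D_1,
\label{LL}
\end{equation}
where $D={\rm diag}(\psi(k+a+1)-c_0)$ and $D_1={\rm diag}(\psi_1(k+a+1))$.

We have $h_{n-k}/h_n=b_k$, $D_{nn}=0$ and $D_{n-1,n-1}=-1/m$. For $1\le k\le n$, the components along $\varphi_{n-k}$ are therefore
\[
(Le)_{n-k}=-\frac{\sqrt{b_k}}k,\qquad (L\eta)_{n-k}=-\frac{(n+1)\sqrt{b_k}}{k+1},\qquad
(Ld)_{n-k}=\begin{cases}-\sqrt{b_1},&k=1,\\ -m\sqrt{b_k}/(k-1),&k\ge2.\end{cases}
\]
The formula for $L\eta$ also holds for $k=0$. In addition, $d_{n-1}=m\sqrt{b_1}$ and $u_{n-2j}\sqrt{b_{2j}}=-t_j$. This gives all the elements of $L$ in \eqref{table}. It also gives $Y(e,e)=B$ and
\begin{gather*}
Y(e,d)=b_1+m\sum_{k\ge2}\frac{b_k}{k(k-1)},\qquad
Y(d,d)=b_1+m^2\sum_{k\ge2}\frac{b_k}{(k-1)^2},\\
Y(\eta,d)=(n+1)\Big[\frac{b_1}2+m\sum_{k\ge2}\frac{b_k}{k^2-1}\Big].
\end{gather*}
Partial fractions and \eqref{shift} reduce these sums to the stated values.

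Finally, \eqref{LL} gives $C(d,d)=p[\psi_1(m)-m^{-2}]=p\Psi_1$. Since $U$ and $D$ preserve the range of $P$, it also gives
\begin{equation}
C(w,v)=\me w{U(1-2P)U}v\qquad\text{for }Pw=w,\quad v\in\{e,\eta\}.
\label{Cwv}
\end{equation}
As $PU^Td=0$, we get $C(d,e)=0$ and $C(d,\eta)=\me dUe\me eU\eta=n(n+1)$.

\section{The matrix elements \eqref{masters}}
\label{appB}

We use induction from $(n,m)$ to $(n+2,m+2)$ at fixed real $a\ge0$, and mark quantities at the higher level by $+$. At $n=0$ both sides of each identity in \eqref{masters} vanish. The symbol $L$ keeps its meaning at level $n$, so that $L^+=L-\frac1{m+1}-\frac1{m+2}$.

Put $v=e-u$, $r=r_{n+1}$ and $\gamma=r_{n+2}/r$, so that $r^2=(n+1)(m+1)$. From \eqref{rec},
\begin{equation}
2Av=\eta,\qquad u^+=-\gamma v,\qquad d^+=\gamma\eta,\qquad \gamma e^+=e+2A\eta/r^2 .
\label{plus}
\end{equation}
Also $\langle u|u\rangle=\me u{[A,L]}u=\me dLu=\omega$, and hence $\langle v|v\rangle=1+\omega$. With \eqref{rule} and \eqref{rule2} we obtain
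\begin{equation}
\omega^+=\gamma^2(1+\omega),\qquad g^+=g+\frac1{m+1},\qquad \Theta^+-\Theta=\frac{2\omega^+}{r_{n+2}^2}=\frac{2(1+\omega)}{r^2}.
\label{incr}
\end{equation}
These are identities between rational functions of $m$, so they may be differentiated.

(i) By \eqref{plus}, the element $\Lambda=\me uLu$ obeys
\[
\Lambda^+=\gamma^2\Big[\Lambda-2g-(1+\omega)\Big(\frac1{m+1}+\frac1{m+2}\Big)\Big].
\]
Since $(\ln\gamma^2)'=\frac1{m+2}-\frac1{m+1}$, Eq.~\eqref{incr} shows that $-\omega'-2g\omega$ obeys the same recursion. This proves the first identity.

(ii) By \eqref{Cwv},
\[
C(e,u)=-\me u{U^2}e=\sum_{j\ge1}\frac{t_j}j\sum_{i=1}^{2j-1}\frac1i=\Theta+\sum_{j\ge1}\frac{t_j}{2j}\sum_{i=1}^{j-1}\frac1i .
\]
By \eqref{rule}, the last sum increases by $2g/(m+1)$ from one level to the next. So does $g^2+g'$. This proves the second identity.

(iii) Since $AG=\Pi^T$ and $\tr(LG)=0$,
\[
\tr\,G^2=\tr(G[A,L]G)=\tr(\Pi LG)-\tr(GL\Pi^T)=2\me e{LG}u .
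\]
For even $k$ with $2\le k\le n$ we have $G\varphi_{k-1}=-2u^{(k)}/r_k$, where the superscript $(k)$ refers to level $k$. The antisymmetric matrix $G$ connects only indices of opposite parity. Hence, by \eqref{incr},
\[
\tr\,G^2=-8\sum_{k=2,4,\dots,n}\frac{\omega^{(k)}}{r_k^2}=-4\Theta .
\]
This proves the third identity.

(iv) Let $Z=LP^+L$, and let $B_*$ be the value of $B$ at $(n+1,m+1)$. By \eqref{plus} and the antisymmetry of $A$,
\[
\me{e^+}Z{u^+}=-\me eZv+\frac1{r^2}\me\eta Z\eta+\frac2{r^2}\me\eta{[A,Z]}v .
\]
We use $\me\eta Lv=2\me{Av}Lv=-(1+\omega)$, $\me\eta L\eta=n+1$, $\me{e^+}L{d^+}=-(n+2)$ and $\me{e^+}L{u^+}=g^+$, together with \eqref{comm} at the higher level. This gives
\begin{gather*}
\me eZv=B-Y(e,u)+\frac{(n+1)(1+\omega)}{r^2},\qquad \frac{\me\eta Z\eta}{r^2}=B_*+\frac1{(m+1)^2},\\
2\me\eta{[A,Z]}v=(n-2)(1+\omega)-(n+1)g^+ .
\end{gather*}
Replacing $L$ by $L^+$ subtracts $(\frac1{m+1}+\frac1{m+2})g^+$ from $\me{e^+}Z{u^+}$. Therefore
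\[
Y(e,u)^+-Y(e,u)=B_*-B-\tfrac32(\Theta^+-\Theta)-\frac{g+g^+}{m+1}-\frac{g^+}{m+2}.
\]
On the other hand, \eqref{rule2} gives $\sum_js_j/(2j)=H-g$ and
\[
B^+-B_*=\frac{H^+}{n+2}-\frac{H+(m+1)^{-1}}{m+2},\qquad
\frac{\Phi^+-\Phi}4=\frac{H^+}{n+2}-\frac g{m+1}-\frac{H-g}{m+2}.
\]
The increment of $Y(e,u)-B+\frac14\Phi+\frac32\Theta$ is thus $-(2g+g^+)/(m+1)$. By \eqref{incr} this is also the increment of $-\frac12(3g^2+g')$. This proves the last identity.

\section{Membership in the field $\mathcal K$}
\label{appC}

Here $\beta=1$ and $N$ is fixed.

\emph{Moments.} For $N=1$ we have $\mathcal D=0$. For $N\ge2$ write $\bm y=\bm1+\rho\bm\nu$, where $\bm\nu$ lies on the sphere $\Omega=\{|\bm\nu|=1,\ \sum_i\nu_i=0\}$. Define $z\ge0$ by
\[
z^2=-\frac12\sum_i\ln(1+\rho\nu_i).
\]
The right-hand side is strictly convex in $\rho$, equals $\rho^2/4+O(\rho^3)$ near zero, and diverges at the boundary of the simplex. Thus $z$ is analytic in $(\rho,\bm\nu)$, including at $\rho=0$, with $\partial_\rho z>0$, and it takes every value in $[0,\infty)$. The inverse function $\rho(z,\bm\nu)$ is analytic on $[0,\infty)\times\Omega$.

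We have $\prod_iy_i^\alpha=e^{-(M-N-1)z^2}$. Up to a factor independent of $k$, the unnormalized $k$th moment of $\mathcal D$ is therefore of the form \eqref{class}, with
\[
\phi(z)=e^{(N+1)z^2}\int_\Omega|\triangle(\bm\nu)|\;\rho^{\,N-2+N(N-1)/2}\;\partial_z\rho\;\mathcal D^k\,d\bm\nu .
\]
The only non-analytic factor, $|\triangle(\bm\nu)|$, does not depend on $z$, and $\Omega$ is compact. Hence $\phi$ is analytic on $[0,\infty)$. Dividing by the case $k=0$ shows that $\E\{\mathcal D^k\}\in\mathcal K$.

\emph{Series.} Each of $t_j,s_j,b_j$ equals $(x)_j/(y)_j$, where $2x$ is a positive integer and $y=\gamma M+\gamma_0$ with $\gamma>0$. For bounded weights $w_j$, the function $w(v)=\sum_jw_jv^j$ is analytic for $|v|<1$ and is $O((1-v)^{-1})$ on $[0,1)$. For large $M$,
\[
\sum_jw_j\frac{(x)_j}{(y)_j}=\frac{\int_0^1w(v)\,v^{x-1}(1-v)^{y-x-1}dv}{\int_0^1v^{x-1}(1-v)^{y-x-1}dv}.
\]
Substitute $1-v=e^{-z^2/\gamma}$. Then $v^{x-1}dv$ becomes $z^{2x-1}dz$ times a function analytic on $[0,\infty)$, so both integrals lie in $\mathcal C$. This covers \eqref{series}. It also covers $g'$ and $\omega'$, because $\mathcal K$ is closed under differentiation.

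\emph{Polygamma functions.} Put $x=\gamma M$ and $v=z^2/\gamma$ in the classical integrals
\[
\psi(x+1)-\ln x=\int_0^\infty\Big(\frac1v-\frac1{e^v-1}\Big)e^{-xv}dv,\qquad
\psi_1(x+1)=\int_0^\infty\frac{v\,e^{-xv}}{e^v-1}\,dv .
\]
Both take the form \eqref{class}. The functions $\psi(M)-\ln M$ and $\psi_1(M)$ differ from the case $\gamma=1$ by rational functions, so they also lie in $\mathcal K$.

\end{document}
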